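# The Price of Unknown Evaluation Costs in Budgeted Bayesian Optimization with Matérn Log-Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted Bayesian optimization (BO) with unknown evaluation costs, the same budget must pay for finding good points and for learning what evaluations cost. Existing analyses show that particular acquisition functions can be far from optimal, but not how much even the optimal policy loses by not knowing the costs. We determine the order of this loss. We assume that the log-cost is a Matérn-$\nu$ Gaussian process on $[0,1]^d$ with known hyperparameters, independent of the objective, that observations are exact, and that no cost has been observed at the start. For a large budget $B$, the worst-case ratio, over objective priors, between the optimal values with known and with unknown costs is

$$1+\Theta\Big(B^{-\frac{\nu}{\nu+d}}(\ln B)^{\frac{d}{2(\nu+d)}}\Big).$$

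The lower bound uses a Gaussian objective prior built for the given budget and holds for every policy. The upper bound is attained by measuring costs on a grid and then planning as if they were known. In the worst case, planning jointly over costs and objective values therefore improves on separating the two by at most a constant factor in the relative loss. The upper bound relies on the positivity of the Matérn kernel: for kernels with small enough compact support, the ratio is at least 2 at every budget.

## 1 Introduction

Bayesian optimization searches for the maximum of an expensive function by choosing evaluations with the help of a probabilistic model. The price of an evaluation often depends on the point and is learned only by paying it. The running time of a training job is a typical example.

Astudillo et al. (2021) model this setting as a Markov decision process (MDP) that ends when the budget runs out. They prove that expected improvement (EI) and EI per unit of cost have unbounded approximation ratios. They then propose a look-ahead acquisition function, B-MS-EI, which plans over future costs and objective values together. Their experiments model the objective and the log-cost by independent Matérn Gaussian processes (GPs).

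The costs in their counterexamples are known, so their theorem does not measure the effect of cost uncertainty. We ask how close any policy can come to one that is told the cost function, and whether coming that close requires cost learning to be part of the planning.

**Main Contributions.** Consider a Matérn-$\nu$ log-cost under the assumptions of Section 3.1, and write

$$\varepsilon_B=B^{-\frac{\nu}{\nu+d}}(\ln B)^{\frac{d}{2(\nu+d)}}.$$

- For every large $B$, we construct a Gaussian objective prior on which every policy falls short of the known-cost optimum by a factor $1+\Omega(\varepsilon_B)$. This covers B-MS-EI at any depth and the exact solution of the MDP. The gap persists when the policy receives extra budget equal to a small constant times $\varepsilon_BB$.
- We show that the bound is tight, including the logarithm. A two-phase policy turns any known-cost method into an unknown-cost method and multiplies its approximation ratio by only $1+O(\varepsilon_B)$. The constant does not depend on the objective prior, which need not be Gaussian.
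- We show that smoothness of the log-cost is not enough for such a guarantee. It fails at every budget for kernels with small enough compact support.

Section 2 reviews related work. Section 3 gives the model and the lower bound, Section 4 the matching policy, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Related Work

Dividing EI by cost goes back to Snoek et al. (2012). Non-myopic methods for a cost budget were introduced by Astudillo et al. (2021), whose model we use, and by Lee et al. (2021). Xie et al. (2024) show that a Gittins index is optimal for independent values under an expected budget, and note that random costs can be replaced by their means in that model. Xie et al. (2026) allow correlated values and compare a stopping rule with stopping immediately. These guarantees do not compare against a policy that knows the realized costs.

The closest question we know is that of Nadimpalli et al. (2025), who separate unknown from known query costs in the evaluation of Boolean functions. Their costs are arbitrary and are paid incrementally, and they suggest priors on costs as a direction for future work. We know of no earlier upper or lower bound on the ratio studied here.

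Bandit results would suggest a smaller loss. In noise-free Matérn bandits with $\nu>1/2$, the average regret over $T$ rounds is at most of order $T^{-\min(1,\nu/d)}$, up to logarithms (Iwazaki and Takeno, 2025). Our exponent $\nu/(\nu+d)$ is strictly smaller. For $\nu=1$ it equals the exponent of average regret in Lipschitz contextual pricing (Mao et al., 2018).

Our proofs use several existing ideas. The lower bound exploits the asymmetric loss of posted pricing (Kleinberg and Leighton, 2003). Hiding a reward behind clues resembles the active search construction of Jiang et al. (2017). We make the construction Gaussian through the exponential tilting that arises in Gaussian extremes (Pickands, 1969). The upper bound uses isoperimetry for monotone sets, in the spirit of Keller et al. (2012), and a standard uniform error bound for kriging (see Wang et al., 2020).

## 3 The Price of Unknown Evaluation Costs

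### 3.1 Formulation

Let $\mathbb X=[0,1]^d$ and let $\|\cdot\|$ be the supremum norm. The cost function is $c=e^g$, where $g$ is a centered GP with a known Matérn kernel $k$ of smoothness $\nu>0$, variance $\sigma^2$, and arbitrary fixed length scales. A constant mean can be absorbed into the budget.

We use three properties of this prior. Its paths are continuous, its spectral density is within constant factors of $(1+|\mathbf w|^2)^{-\nu-d/2}$, and

$$\kappa:=\min_{x,x'\in\mathbb X}k(x,x')>0.$$

An *objective prior* is the law of a random continuous function $f$ with $\mathbb E\|f\|<\infty$, independent of $g$. A policy, possibly randomized, chooses points sequentially and observes $f$ and $c$ exactly at each. The incumbent value is initially $0$, and no cost has been observed, so any initial design is part of the policy. The reward is

$$\max\{0,f(x_1),\dots,f(x_{N_B})\},\qquad N_B=\max\Big\{n:\sum_{i\le n}c(x_i)\le B\Big\}.$$

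For $u\in C(\mathbb X)$, let $v^\pi(u)$ be the expected reward of policy $\pi$ when the cost function is $e^u$, and let $v(u)=\sup_\pi v^\pi(u)$. Define

$$V^\pi(B)=\mathbb E\,v^\pi(g),\qquad V^*(B)=\sup_\pi V^\pi(B),\qquad V^{\rm known}(B)=\mathbb E\,v(g).$$

Here $V^*$ is the optimal value of the MDP, and $V^{\rm known}$ is the optimal value when $c$, but not $f$, is revealed at the start. The *price of unknown costs* is

$$\rho(B)=\sup\frac{V^{\rm known}(B)}{V^*(B)},$$

where the supremum is over objective priors with $V^{\rm known}(B)>0$. Throughout, the positive constants $C$, $\gamma$ and $B_0$ depend only on $k$ and $d$. The value of $C$ may change between occurrences.

### 3.2 A Lower Bound for Every Policy

**Theorem 1.** *In the setting of Section 3.1, there are $\gamma,B_0>0$ such that, for every $B\ge B_0$, some Gaussian objective prior with smooth paths satisfies $V^{\rm known}(B)>0$ and*

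$$V^{\rm known}(B)\ \ge\ (1+\gamma\varepsilon_B)\,V^*\big((1+\gamma\varepsilon_B)B\big).$$

*Sketch of Proof.* The full proof is in Appendix C. We choose $m\asymp\varepsilon_BB$ locations. To earn a reward, a policy must first spend a constant fraction of its budget committing to a number of evaluations for each location. Only then does it learn which location matters. Its expected reward is proportional to the number chosen there, provided it can afford that many evaluations.

A policy that inspects half of the locations before committing wastes a fraction of order $m/B$ of its budget. At an uninspected location, the log-cost has standard deviation at least of order $s=m^{-\nu/d}$. Choosing too large a number forfeits a constant fraction of the reward, so the best safety margin still loses order $s\sqrt{\ln(1/s)}$. Both losses are of order $\varepsilon_B$. ∎

For the Matérn-5/2 kernel used by Astudillo et al. (2021), the loss is $B^{-5/(5+2d)}$ up to the logarithm.

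## 4 Measuring Costs Before Planning

### 4.1 A Two-Phase Policy

Let $\mathbb X_n=\{0,1/n,\dots,1\}^d$, and let $\hat g_n$ be the posterior mean of $g$ given its values on $\mathbb X_n$. With $C_1$ the constant of Lemma 3 in Appendix D, put

$$n_0=\big\lceil(B\sqrt{\ln B})^{1/(\nu+d)}\big\rceil,\qquad \eta_n=C_1n^{-\nu}\sqrt{\ln n},\qquad \beta=\frac{\kappa}{2(d+1)\sigma^2}.$$

This choice gives $n_0^d/B\asymp\eta_{n_0}\asymp\varepsilon_B$.

Suppose we have a known-cost method with approximation ratio $\alpha\ge1$, that is, policies $\pi_u$ with $v^{\pi_u}(u)\ge v(u)/\alpha$ for all $u$. The two-phase policy proceeds as follows.

1. Evaluate the corner $0$. Let $j$ be the least nonnegative integer with $2^j\ge c(0)^{-\beta}$, and set $n=2^jn_0$. Evaluate the rest of $\mathbb X_n$, and let $T=\sum_{x\in\mathbb X_n}c(x)$.
2. Let $U$ be the first member of a fixed dense sequence in $C(\mathbb X)$ such that
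$$\hat g_n+\eta_n+2T/B<U<\hat g_n+2\eta_n+2T/B.$$
Run $\pi_U$ from scratch, reporting the costs $e^{U(x)}$ to it.

The dense sequence serves only to make the policy measurable. The first phase uses no information about the objective, and the second ignores the costs it observes.

**Theorem 2.** *In the setting of Section 3.1, there are $C,B_0$ such that, for every $B\ge B_0$ and every objective prior, the two-phase policy $\pi$ satisfies*

$$V^{\rm known}(B)\le\alpha\,(1+C\varepsilon_B)\,V^\pi(B).$$

*Together with Theorem 1, letting $\alpha\downarrow1$ gives $\rho(B)=1+\Theta(\varepsilon_B)$.*

*Sketch of Proof.* The full proof is in Appendix D. An error bound that holds with high probability does not suffice, because all of the value may come from cost functions of arbitrarily small probability, say $e^{-t^2/2}$. However, lowering costs cannot reduce $v$. Gaussian isoperimetry and the positivity of $k$ then imply that, on such a rare event, the expected cost of every point is exponentially small in $t$. The first evaluation detects this, and the policy can afford a much finer grid. The exponential gain in accuracy outweighs the sensitivity of the value to errors, which is polynomial in $t$. ∎

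### 4.2 The Role of Positive Correlation

The condition $\kappa>0$ cannot simply be dropped.

**Proposition 1.** *Replace the Matérn prior by any centered GP with continuous paths, kernel $k$, and constant variance $\sigma^2>0$. Suppose there are $x_1,\dots,x_q\in\mathbb X$ such that every $x\in\mathbb X$ has $k(x,x_j)>0$ for at most one $j$. Then $\rho(B)\ge q$ for every $B>0$, even when the supremum is restricted to Gaussian objective priors.*

The proof is in Appendix E. If $k$ vanishes beyond distance $R$, any points more than $2R$ apart satisfy the hypothesis, so $q$ can be of order $R^{-d}$. Such kernels can have the same spectral decay as the Matérn-5/2 kernel (Wendland, 2005). Two cost priors of equal smoothness can thus have very different prices.

## 5 Conclusion

For Matérn log-costs observed exactly, we found the order of the worst-case loss caused by unknown evaluation costs. No amount of look-ahead improves this order, and a grid of cost measurements followed by known-cost planning attains it.

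The result has limits. The hard objective prior depends on $B$, is nonstationary, and draws almost all of its value from rare large improvements. Joint planning may do better on particular priors, and the price for a fixed stationary objective remains open. Theorem 2 averages over the cost prior and does not address the computation of known-cost policies. We also leave noisy costs for future work.

## A Gaussian Preliminaries

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Up to equivalence of norms, it is the restriction of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ to $\mathbb X$. Every $\phi$ in its unit ball $\mathcal H_1$ has $\|\phi\|\le\sigma$. We use the following standard results (see Lifshits, 1995).

- **Cameron–Martin.** If $\ell$ is a finite linear combination of values of $g$, then $\mathbb E[\mathbf 1_A(g)e^\ell]=e^{\operatorname{Var}\ell/2}\,\mathbb P\big(g+\operatorname{Cov}(\ell,g(\cdot))\in A\big)$.
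- **Isoperimetry.** If Borel sets satisfy $A'+y\mathcal H_1\subset A$ with $y>0$, then $\Phi^{-1}(\mathbb P(g\in A))\ge\Phi^{-1}(\mathbb P(g\in A'))+y$.
- **Dudley and Borell–TIS.** Let $R$ be a centered continuous GP that vanishes at some point, with covering numbers $\mathcal N(y)$ in its canonical metric. Then $\mathbb E\|R\|\le C\int_0^\infty\sqrt{\ln\mathcal N(y)}\,dy$ and $\mathbb P(\|R\|>\mathbb E\|R\|+y)\le\exp(-y^2/(2\sup_x\operatorname{Var}R(x)))$.
- **Slepian.** Jointly normal $Z_1,Z_2$ with nonpositive covariance satisfy $\mathbb P(Z_1\le y,Z_2\le y)\le\mathbb P(Z_1\le y)\mathbb P(Z_2\le y)$.

**Lemma 1.** *Suppose $\|\sum_{j\le m}b_j\phi_j\|_{\mathcal H}\le|b|$ for all $b\in\mathbb R^m$. On an enlarged probability space, $g=g_0+\sum_j\xi_j\phi_j$, where $\xi\sim N(0,I)$ and $g_0$ is a centered continuous GP independent of $\xi$.*

*Proof.* The Gram matrix $\Sigma$ of the $\phi_j$ satisfies $\Sigma\preceq I$. The closed linear span of $g$ contains variables with covariance matrix $\Sigma$ whose covariances with $g(x)$ are $\phi_j(x)$. Add independent $N(0,I-\Sigma)$ noise to obtain $\xi$. Then $g-\sum_j\xi_j\phi_j$ is uncorrelated with $\xi$. ∎

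Constant functions belong to $\mathcal H$. Hence, for some constant $a\in(0,1]$,

$$g=g'+aZ,\qquad Z\sim N(0,1)\text{ independent of }g'.\tag{1}$$

Call $A\subset C(\mathbb X)$ a *lower set* if $u\in A$ and $u'\le u$ imply $u'\in A$. If $u$ lies in the closure of $A$, then $u-y$ lies in its interior for every $y>0$. By (1), the boundary of $A$ is therefore null.

The function $v$ is nonincreasing, since a policy facing lower costs can simulate higher ones. So the sets $\{v>y\}$ are lower sets, and $v(g)$ is measurable after completion.

## B From Search Games to Gaussian Objectives

A *search game* has a finite set $\Omega$ of states and finitely many clues. Clue $i$ has an answer $a_i(\omega)$, encoded as an integer. Each clue and each state is assigned an open ball in $\mathbb X$, called its *site*, and the sites are disjoint.

A state $\omega$ is drawn uniformly and independently of the costs. A *player*, possibly randomized, evaluates points and observes their costs. An evaluation in the site of clue $i$ also reveals $a_i(\omega)$. Nothing else is revealed. The player wins by completing, within budget, an evaluation in the site of $\omega$. Let $w^{\pi'}(u)$ be the winning probability of player $\pi'$ under cost $e^u$.

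**Lemma 2.** *For every search game and $\delta>0$, there is a Gaussian objective prior with smooth paths such that the following hold for every budget.*

*(a) For every policy $\pi$, there is a player $\pi'$ with $v^\pi(u)\le w^{\pi'}(u)+\delta$ for all $u$.*

*(b) For every player $\pi'$ that evaluates only centers of sites, there is a policy $\pi$ with $v^\pi(u)\ge w^{\pi'}(u)-\delta$ for all $u$.*

*Proof.* First replace the answers by the coordinates of a vector $Y\sim N(\theta_\omega,I)$, where $\theta_\omega=\lambda(a_i(\omega))_i$. A player of the original game can simulate this noisy game. Conversely, for large fixed $\lambda$, rounding $Y/\lambda$ recovers all answers with probability at least $1-\delta/2$. It suffices to treat the noisy game with tolerance $\delta/2$.

To define the prior, take $Y\sim N(0,I)$ and independent standard normals $(\zeta_\omega)_{\omega\in\Omega}$. Put

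$$\ell_\omega=\langle\theta_\omega,Y\rangle-|\theta_\omega|^2/2,\qquad h(t)=\mathbb E(\zeta_\omega-t)^+.$$

For a large parameter $t$, assign to clues and states the values

$$F_i=\frac{Y_i}{t},\qquad F_\omega=\frac{\zeta_\omega+\ell_\omega/t-t}{|\Omega|\,h(t)}.$$

On each site, let $f$ equal its value times a smooth bump that is positive on the site, at most 1, and equal to 1 at the center. Let $f=0$ elsewhere. This is a GP, and an evaluation in a site reveals exactly the corresponding value. All limits below are as $t\to\infty$, uniformly in the policy, the cost function and the budget.

Let $E_\omega$ be the event that the policy evaluates the site of $\omega$ within budget. This event does not depend on $\zeta_\omega$, which is not seen before the first such evaluation. Hence

$$\mathbb E[F_\omega^+\mathbf 1_{E_\omega}]=\frac1{|\Omega|}\mathbb E\Big[\mathbf 1_{E_\omega}\frac{h(t-\ell_\omega/t)}{h(t)}\Big].$$

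Since $h(t)\sim\varphi(t)/t^2$, the ratio tends to $e^{\ell_\omega}$. Since $h$ is log-concave and $-h'(t)/h(t)\sim t$, the ratio is at most $e^{2|\ell_\omega|}$ for large $t$. The convergence thus holds in $L^1$.

Weighting by $e^{\ell_\omega}$ changes the law of $Y$ to $N(\theta_\omega,I)$. Under that law, replacing every $\zeta_{\omega'}+\ell_{\omega'}/t$ by $\zeta_{\omega'}$ changes the joint law of all values by $o(1)$ in total variation. After this replacement, the policy is a player $\pi'$ of the noisy game that draws the $\zeta_{\omega'}$ itself. Therefore

$$\mathbb E\sum_\omega F_\omega^+\mathbf 1_{E_\omega}=w^{\pi'}(u)+o(1).\tag{2}$$

The reward is at most the sum in (2) plus $\max_i|F_i|$, which proves (a).

For (b), run the player as a policy that ignores the values $F_\omega$. Then (2) holds for that player. The reward is at least the sum in (2) minus $\sum_{\omega\ne\omega'}F_\omega^+\mathbf 1\{F_{\omega'}>0\}$. Each subtracted term has expectation at most $\mathbb E[e^{2|\ell_\omega|}\Phi(\ell_{\omega'}/t-t)]=o(1)$. ∎

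## C Proof of Theorem 1

We take $B$ large throughout.

**Part 1: Local cost uncertainty.** Let $n=n_0$ and $m=n^d$. Divide $\mathbb X$ into $m$ equal cubes with centers $x_1,\dots,x_m$, and let $x_0=0$. *Patch $j$* is the ball of radius $1/(4n)$ around $x_j$, for $j\ge1$.

Fix a smooth $\psi$ with values in $[0,1]$, supported in the ball of radius $1/4$, with $\psi(0)=1$. Put $\psi_j(x)=\psi(n(x-x_j))$. The functions $\psi(\cdot-nx_j)$ have disjoint supports. Their combination with coefficients $b$ thus has norm at most $C|b|$ in $H^{\lceil\nu+d/2\rceil}$, and hence in $H^{\nu+d/2}$. Rescaling the argument by $n$ multiplies the latter norm by at most $n^\nu$. Lemma 1 gives

$$g=g_0+s\sum_{j=1}^m\xi_j\psi_j,\qquad s\asymp n^{-\nu}.$$

With $t=\sqrt{\ln(1/s)}$, we have

$$m/B\asymp st\asymp\varepsilon_B.\tag{3}$$

By the inequalities of Jensen and Markov, $\mathcal G_0=\{\|g_0\|\le2\mathbb E\|g\|\}$ has probability at least $1/2$. Put $\Gamma=\exp(2\mathbb E\|g\|+1)$.

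Let $\mathcal G$ be the part of $\mathcal G_0$ on which $\max_j|\xi_j|\le1/s$ and $|c(x)-c(x_j)|\le1/B$ whenever $|x-x_j|\le r$ and $0\le j\le m$. By Gaussian tails and continuity, we can choose $r<1/(4n)$ so that $\mathbb P(\mathcal G_0\setminus\mathcal G)\le1/B$. On $\mathcal G$ we have $1/\Gamma\le c\le\Gamma$.

**Part 2: The game.** Let $L=\lfloor B/(2\Gamma)\rfloor$, $K=\lceil\Gamma B\rceil$ and $Q=\lceil KB\rceil$. A *plan* is a vector $p\in\{1,\dots,K\}^m$. Each plan has nodes $(p,0,i)$ for $1\le i\le L$, and nodes $(p,j,i)$ for $1\le j\le m$ and $1\le i\le p_j$. A node with middle index $j$ has $Q$ clues, whose sites lie within distance $r$ of $x_j$.

A state consists of the following independent uniform choices:

- a location $J\in\{1,\dots,m\}$;
- a threshold $H\in\{1,\dots,K\}$;
- a tag in $\{1,\dots,Q\}$;
- one *live* clue in each node other than the nodes $(p,0,1)$.

The live clue of $(p,0,1)$ is fixed, and we regard it as named from the start. The *trail* of $p$ is the sequence

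$$(p,0,1),\dots,(p,0,L),\ (p,J,1),\dots,(p,J,p_J).$$

The answer of each live clue on a trail names the next one. The last one names the whole state if $p_J\ge H$. All other answers are blank. The sites of all states lie within distance $r$ of $x_0$. We use the objective prior given by Lemma 2 with $\delta=1/B$.

**Part 3: Known costs.** Define

$$y_j=\frac{B-Lc(x_0)}{c(x_j)}.$$

On $\mathcal G$ we have $B/(2\Gamma)\le y_j\le K$. A player who knows $c$ can choose $p_j=\lfloor y_j-3\Gamma^2\rfloor$, follow that trail, and evaluate the site of the state if it is named. This costs at most

$$(L+1)c(x_0)+p_Jc(x_J)+(L+K+1)/B\le B-3\Gamma+\Gamma+2\Gamma=B.$$

The player wins whenever $H\le p_J$. By Lemma 2(b),

$$\mathbb E[\mathbf 1_{\mathcal G}v(g)]\ge\mathbb E[\mathbf 1_{\mathcal G}y_J]/K-C/B.\tag{4}$$

**Part 4: Unknown costs.** Fix a policy $\pi$ and the player given by Lemma 2(a). On $\mathcal G$, at most $K$ evaluations fit in the budget.

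Define the *blank run* by running the player for $K$ steps with modified answers. A clue gives its true answer if it has already been named and is not the last of its trail. Otherwise it answers blank. A trail is *finished* if its last live clue is evaluated within budget after being named. Let $b$ be the largest $p_J$ among trails finished in the blank run, with $b=0$ if there are none.

The blank run does not depend on $H$ or the tag. Given its history, every unnamed live clue is still uniform in its node. So the probability that it ever evaluates an unnamed live clue or the site of the true state is at most $2K/Q$.

Outside this event, the real run agrees with the blank run until a trail with $p_J\ge H$ is finished. A win then requires $b\ge H$. Hence

$$\mathbb E[\mathbf 1_{\mathcal G}v^\pi(g)]\le\mathbb E[\mathbf 1_{\mathcal G}b]/K+C/B.\tag{5}$$

The blank run *commits* when it first evaluates the $L$-th live clue of some trail after that clue has been named. Let $\hat p$ be that plan, and let $S$ be the set of patches visited earlier. Whether it commits, and the pair $(\hat p,S)$, do not depend on $J$. Define

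$$\Lambda=\begin{cases}B,&\text{if the run does not commit or }\hat p_J>y_J+\Gamma^2,\\ \min\{B,\ |S|+(y_J-\hat p_J)^+\},&\text{otherwise.}\end{cases}$$

We claim that, on $\mathcal G$,

$$y_J-b\ge\Lambda/(3\Gamma^3)-C.\tag{6}$$

Suppose a trail $p$ is finished after $e$ evaluations in addition to the $L+p_J$ it requires. Then $Lc(x_0)+p_Jc(x_J)-\Gamma+e/\Gamma\le B$, and so

$$y_J-p_J\ge e/\Gamma^2-\Gamma^2.\tag{7}$$

There are three cases.

- If no trail is finished, then $y_J-b\ge B/(2\Gamma)$.
- If $b$ is attained by a plan other than $\hat p$, then (7) holds with $e\ge L\ge B/(3\Gamma)$.
- If $b$ is attained by $\hat p$, then (7) holds with $e\ge\max\{|S|-1,0\}$. In particular $\hat p_J\le y_J+\Gamma^2$, so also $y_J-b\ge(y_J-\hat p_J)^+-\Gamma^2$. We average these two lower bounds.

Since $\Lambda\le B$, each case gives (6).

**Part 5: The expected loss.** If the run does not commit, or if $|S|\ge m/2$, then $\Lambda\ge m/2$. Otherwise $J\notin S$ with conditional probability at least $1/2$.

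Fix $j$. The event that the run commits with $j\notin S$, and the pair $(\hat p,S)$ on that event, are determined without $\xi_j$. Condition on all the other randomness, and suppose that this event, $\mathcal G_0$ and $\{J=j\}$ hold. Then $\xi_j$ is standard normal, and $y_j=\bar ye^{-s\xi_j}$ for a fixed $\bar y\ge B/(2\Gamma)$.

- If $\hat p_j>\bar ye^{-st}+\Gamma^2$, then $\Lambda=B$ whenever $\xi_j\ge t$. This has probability $\Phi(-t)\asymp\sqrt s/t$, which exceeds $st$.
- Otherwise, whenever $\xi_j\le0$, we have $y_j-\hat p_j\ge\bar y(1-e^{-st})-\Gamma^2\ge Bst/(4\Gamma)-\Gamma^2$.

In both cases the conditional mean of $\Lambda$ is at least $Bst/C$. By (3), $\mathbb E[\mathbf 1_{\mathcal G_0}\Lambda]\ge B\varepsilon_B/C$. Replacing $\mathcal G_0$ by $\mathcal G$ loses at most 1.

Outside $\mathcal G$ we have $v(g)\ge v^\pi(g)$ by definition. Combining this with (4), (5), (6) and $B\varepsilon_B\to\infty$ gives, for a constant $\gamma_1>0$,

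$$V^{\rm known}(B)-V^*(B)\ge\gamma_1\varepsilon_B.$$

**Part 6: Extra budget.** Budget $Be^y$ with log-cost $g$ is equivalent to budget $B$ with log-cost $g-y$. By (1), the laws of $g$ and $g-y$ are within $y/a$ in total variation. By Lemma 2(a), every $v^\pi(u)$ is at most 2. Thus, for $B'=(1+\gamma\varepsilon_B)B$,

$$(1+\gamma\varepsilon_B)V^*(B')\le V^*(B)+2\gamma\varepsilon_B/a+2\gamma\varepsilon_B.$$

For small enough $\gamma$, the right side is at most $V^{\rm known}(B)$. ∎

## D Proof of Theorem 2

Write $R_n=g-\hat g_n$.

**Lemma 3.** *There is a constant $C_1$ such that, for all large $n$ and all $y\ge1$, we have $\sup_x\operatorname{Var}R_n(x)\le\eta_n^2$ and*

$$\mathbb P(\|R_n\|>y\eta_n)\le n^{-(\nu+2)y^2}.$$

*Proof.* Let $q=\lfloor\nu\rfloor+1$. Tensor Lagrange interpolation at $x$ from $q^d$ neighboring grid points has bounded weights and reproduces polynomials of degree less than $q$. Its error on $e^{i\langle\mathbf w,\cdot\rangle}$ is therefore at most $C\min(1,|\mathbf w|/n)^q$.

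Integrating the square of this bound against the spectral density gives mean squared error at most $Cn^{-2\nu}$. The posterior mean does at least as well, so $\operatorname{Var}R_n(x)\le Cn^{-2\nu}$. Moreover,

$$\operatorname{Var}(R_n(x)-R_n(x'))\le\operatorname{Var}(g(x)-g(x'))\le C|x-x'|^{\min(\nu,1)}.$$

The canonical metric of $R_n$ thus has diameter at most $Cn^{-\nu}$ and polynomial covering numbers, uniformly in $n$. Dudley's bound gives $\mathbb E\|R_n\|\le Cn^{-\nu}\sqrt{\ln n}$. The Borell–TIS inequality completes the proof for large $C_1$. ∎

The next lemma makes the guarantee uniform over objective priors.

**Lemma 4.** *Let $\ell$ be a finite linear combination of values of $g$ with $\operatorname{Var}\ell\le C_0$ and $\operatorname{Cov}(\ell,g(x))\ge1/C_0$ for all $x$. Let $G\ge0$ be any random variable with $\mathbb Ee^{G/C_0}\le C_0$. Then, for every bounded nonincreasing $v\ge0$,*

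$$\mathbb E[v(g)\,G\,e^\ell]\le C\,\mathbb E\,v(g),$$

*where $C$ depends only on $C_0$ and $\sigma$.*

*Proof.* By integrating over level sets, it suffices to take $v=\mathbf 1_A$ for an open lower set $A$ of positive probability. Write $\mathbb P(g\in A)=\Phi(-t)$ with $t\in[-\infty,\infty)$.

Put $A'=A-2/C_0$ and $y=2/(C_0\sigma)$. Since $A$ is a lower set and $\|\phi\|\le\sigma$ on $\mathcal H_1$, we have $A'+y\mathcal H_1\subset A$. Isoperimetry gives

$$\mathbb P(g\in A')\le\Phi(-t-y)\le e^{-yt^+}\Phi(-t).$$

If $g+2\operatorname{Cov}(\ell,g(\cdot))\in A$, then $g\in A'$. The Cameron–Martin formula therefore yields

$$\mathbb E[e^{2\ell}\mid g\in A]\le e^{2C_0}e^{-yt^+}.$$

Next, $\mathbb P(G>z\mid g\in A)\le\min\{1,C_0e^{-z/C_0}/\Phi(-t)\}$. Integrating gives $\mathbb E[G^2\mid g\in A]\le C(1+t^+)^4$. By Cauchy–Schwarz,

$$\mathbb E[Ge^\ell\mid g\in A]\le C(1+t^+)^2e^{-yt^+/2}\le C.\qquad∎$$

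We now prove the theorem, with $j$, $n$, $T$ and $U$ as in Section 4.1.

**Part 1: Feasibility.** Suppose $T\le B/2$ and $\|R_n\|\le\eta_n$. Then

$$c\le e^{U-2T/B}\le(1-T/B)\,e^U.$$

Every evaluation that $\pi_U$ completes within its simulated budget $B$ thus fits in the true remaining budget $B-T$.

For each fixed $n'$, the residual $R_{n'}$ is independent of the values of $g$ on $\mathbb X_{n'}$. These values determine whether $n=n'$ and, in that case, determine $T$ and $U$. By Lemma 3, the conditional probability that $\|R_n\|>\eta_n$ is at most $n_0^{-\nu}\le\varepsilon_B$. Since $f$ is independent of $g$,

$$V^\pi(B)\ge\frac{1-\varepsilon_B}{\alpha}\,\mathbb E\big[v(U)\mathbf 1\{T\le B/2\}\big].\tag{8}$$

**Part 2: The safety margin.** Let $M=\sup_{n'\ge n_0}\|R_{n'}\|/\eta_{n'}$. By Lemma 3 and a union bound, $M$ has Gaussian tails, uniformly in $B$. We have

$$U-g\le(M+2)\eta_n+2T/B.$$

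Since $2^{-j}\le c(0)^\beta$,

$$\eta_n\le C\eta_{n_0}2^{-j\nu/2}\le C\varepsilon_B\,c(0)^{\beta\nu/2}.$$

Let $\mu$ be the mixture of the uniform distributions on the grids $\mathbb X_{2^in_0}$, $i\ge0$, with weights $2^{-i-1}$. Since $2^j\le\max\{1,2c(0)^{-\beta}\}$,

$$T\le Cn_0^d\,2^{j(d+1)}\int c\,d\mu\le CB\varepsilon_B\big(1+c(0)^{-\beta(d+1)}\big)\int c\,d\mu.$$

Hence $U\le g+W$ and $2T/B\le W$, where

$$W=C\varepsilon_B\Big[(M+2)\,c(0)^{\beta\nu/2}+\big(1+c(0)^{-\beta(d+1)}\big)\int c\,d\mu\Big].$$

**Part 3: The loss caused by the margin.** Fix $g'$ in (1) and regard $W$ as a function $W(z)$ of $Z=z$. The coefficient of $Z$ in $R_{n'}(x)$ is $\operatorname{Cov}(Z,R_{n'}(x))$, which is at most $\eta_{n'}$ in absolute value. So $M$ is 1-Lipschitz in $z$. The other factors in $W$ are exponentials in $z$ with fixed rates. It follows that

$$W(z)\le CW(z')\qquad\text{whenever }|z-z'|\le1.\tag{9}$$

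Fix $y\ge0$ and let $A$ be the interior of $\{v>y\}$. If $W\le a$ and $g+W\in A$, then $T\le B/2$ and $v(U)>y$. We bound the probability that $g\in A$ but one of these two conditions fails.

First, $\mathbb P(g\in A,\ W>a)\le\mathbb E[\mathbf 1_A(g)W]/a$.

Second, given $g'$, the set $\{z:g'+az\in A\}$ has the form $(-\infty,z^*)$. Suppose $g\in A$, $W\le a$ and $g+W\notin A$. Then $z^*$ is finite, and $Z$ lies in $I=[z^*-1,z^*)$ within distance $\sup_IW/a$ of $z^*$. Because $I$ has unit length,

$$\sup_I\varphi\le\int_I(\varphi+|\varphi'|)=\int_I(1+|z|)\varphi(z)\,dz.$$

By (9), the conditional probability of this second event is at most

$$a^{-1}\sup_IW\cdot\sup_I\varphi\le C\int_I(1+|z|)W(z)\varphi(z)\,dz.$$

The two events together have probability at most $C\,\mathbb E[\mathbf 1_A(g)(1+|Z|)W]$. Integrating over $y$ gives

$$\mathbb E\,v(g)-\mathbb E\big[v(U)\mathbf 1\{T\le B/2\}\big]\le C\,\mathbb E\big[v(g)(1+|Z|)W\big].\tag{10}$$

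**Part 4: Conclusion.** Take $G=(1+|Z|)(M+2)$, which has exponential tails. Apply Lemma 4 to each of

$$\ell=\tfrac{\beta\nu}{2}g(0),\qquad\ell=g(x),\qquad\ell=g(x)-\beta(d+1)g(0).$$

Their covariances with every value of $g$ are at least $\beta\nu\kappa/2$, $\kappa$ and $\kappa/2$, respectively. Their variances are bounded uniformly in $x$. After integrating over $x\sim\mu$, the right side of (10) is at most $C\varepsilon_B\,\mathbb E\,v(g)$. With (8), this gives $\alpha V^\pi(B)\ge(1-C\varepsilon_B)V^{\rm known}(B)$, which proves the theorem for large $B$. ∎

## E Proof of Proposition 1

Fix $B$ and let an integer $K$ tend to infinity. Put

$$p_K=\mathbb P(Kc(x_1)\le B)=\Phi\big(-\ln(K/B)/\sigma\big).$$

By Gaussian tail asymptotics, changing $K$ by a constant multiplies $p_K$ by $1+o(1)$. Reducing $B$ by a fixed positive amount makes the probability $o(p_K)$.

Build a game as in Appendix C, now with $q$ trails. Trail $j$ has $K$ nodes of $Q$ clues each, within distance $r$ of $x_j$, and its first live clue is fixed. The state consists of $J\in\{1,\dots,q\}$, a tag in $\{1,\dots,Q\}$, and the other live clues. The last live clue of trail $j$ names the state if $j=J$ and is blank otherwise. The site of each state lies within distance $r$ of its $x_J$.

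Choose $r$ so small that $k(x,x_j)>0$ within distance $r$ of $x_j$. We also require that, except with probability $o(p_K)$, costs there are within a factor $1\pm1/K$ of $c(x_j)$. Choose $N$ with $\mathbb P(B/\min c>N)=o(p_K)$, and then $Q$ with $N/Q=o(p_K)$.

By the blank-run argument of Appendix C, any player wins without finishing trail $J$ with probability $o(p_K)$. Apply Lemma 2 with $\delta=o(p_K)$.

**Known costs.** If $(K+3)c(x_j)\le B$ for some $j$, a player can follow that trail and win with probability $1/q$. Taking $x=x_i$ in the hypothesis shows that $k(x_i,x_j)\le0$ for $i\ne j$. By Slepian's inequality, any two of these $q$ events intersect with probability at most $p_K^2$. Their union thus has probability $(1-o(1))\,q\,p_K$, and

$$V^{\rm known}(B)\ge(1-o(1))\,p_K.$$

**Unknown costs.** Condition on the player's internal randomness, and let $x$ be its first point. With at most one exception, every $j$ has $k(x,x_j)\le0$. For such $j$, the point $x$ is not in a site of trail $j$, so finishing that trail requires

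$$(K-1)c(x_j)+c(x)\le B.\tag{11}$$

Write $g(x)=\sigma^{-2}k(x,x_j)g(x_j)+\zeta$, where $\zeta$ is centered normal, independent of $g(x_j)$, and has variance at most $\sigma^2$. When $K-1>B$, inequality (11) forces $g(x_j)<0$, and hence $g(x)\ge\zeta$. For fixed $0<y<\min(1,B)$, the probability of (11) is therefore at most

$$\mathbb P\big((K-1)c(x_j)\le B-y\big)+p_{K-1}\,\mathbb P(\zeta\le\ln y)\le\big(o(1)+\Phi(\sigma^{-1}\ln y)\big)p_K.$$

Since $y$ can be arbitrarily small, this probability is $o(p_K)$, uniformly in $x$.

The exceptional trail, if there is one, contributes at most $p_{K-1}/q$ to the winning probability, because $J$ is independent of $g$. Thus $V^*(B)\le(1+o(1))\,p_K/q$. Letting $K\to\infty$ gives $\rho(B)\ge q$. ∎
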